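\documentclass[a4paper,12pt]{amsart}

\usepackage{amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\ci{\!\perp\!}
\def\nci{\!\not\perp\!}
\def\ra{\rightarrow}
\def\tr{^{\top}}

\begin{document}

\title[Reading Covariance and Concentration Graphs Jointly]{Reading Gaussian Covariance and Concentration Graphs Jointly: Decomposability Is the Boundary of Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper is about the independencies that follow from the covariance graph and the concentration graph of a regular Gaussian distribution when the two are read together. The nodes stand for random vectors of unspecified dimensions. We fix a pattern of zero blocks in the concentration matrix, and allow any covariance graph on a finer partition of the variables. We prove that the independencies entailed can be computed if and only if the pattern is decomposable. In particular, two zero blocks above the diagonal make the problem undecidable. It follows that no algorithm can tell whether two given block patterns are those of a positive definite matrix and its inverse.

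We also classify the patterns when every node is a single random variable. The problem is then solvable in polynomial time if the pattern is block diagonal, and it is complete for the universal theory of the reals otherwise.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

This paper is about two classical summaries of a Gaussian distribution. The covariance graph records the zeros of the covariance matrix, and the concentration graph records the zeros of its inverse \citep{CoxandWermuth1996}. Each graph has a separation criterion that identifies exactly the independencies it entails \citep{Kauermann1996,Lauritzen1996,LnenickaandMatus2007}. The criteria are the same whether a node stands for a random variable or for a random vector.

\citet{Penna2013} argues that the two matrices should be modeled jointly, and introduces maximal covariance-concentration graphs (MCCGs) partly to that end. He asks whether and when a covariance graph together with a concentration graph says more about a Gaussian distribution than a MCCG does. He also proposes to allow an undirected and a bidirected edge between the same two nodes. Behind both points lies one question: What do the two graphs entail together, and can a criterion read it off? We show that in general no criterion can, and we determine for which block patterns an algorithm exists.

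The closest earlier work is that of \citet{Boegeetal.2023}, who study the distributions that satisfy both graphs when the nodes are scalar, under the name of double Markovian models. They observe that the two separation criteria together are incomplete. They also prove that the model splits along the connected components of the common edges, and find its equations when one graph is a forest. For arbitrary lists of independence statements, implication among scalar Gaussian variables is complete for the universal theory of the reals \citep{Boege2022}. Among discrete variables it is undecidable \citep{KuhneandYashfe2022,Li2023}, even when the statements come from two Bayesian networks \citep{Li2024}. The proofs for discrete variables rest on functional dependencies, which do not occur in a regular Gaussian distribution. \citet{Fritz2021} proves undecidability for configurations of subspaces of a Hilbert space, but he needs to require that certain subspaces span the whole space. Our only constraints are zeros in a positive definite matrix and in its inverse.

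The paper has three main sections. In Section \ref{sec:decomposable}, we show that the entailed independencies can be computed if one of the two graphs is decomposable. In Section \ref{sec:nondecomposable}, we prove our main result, namely that the problem is undecidable for every pattern that is not decomposable. Thus, decomposability is necessary as well as sufficient. In Section \ref{sec:scalar}, we give the corresponding classification for scalar nodes.

\section{Preliminaries}\label{sec:preliminaries}

In this section, we fix the notation and state the problem. Every node $v$ of a finite set $V$ stands for a random vector $X_v$ of dimension $d_v \geq 1$. By a distribution $p$ we always mean a regular zero-mean Gaussian distribution of these vectors. We call $p$ scalar if all the dimensions are one. We write $\Sigma$ for its covariance matrix and $K=\Sigma^{-1}$ for its concentration matrix, and use nodes or sets of nodes to index their blocks. An invertible linear map of a single $X_v$ changes nothing of interest to us, so we may assume that $\Sigma_{vv}=I$ for all $v$. We then call $p$ normalized. For distinct $A, B \in V$ and $Z \subseteq V \setminus \{A,B\}$, the independence $A \ci_p B | Z$ holds if and only if
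\[
\Sigma_{AB|Z} = \Sigma_{AB} - \Sigma_{AZ}\Sigma_{ZZ}^{-1}\Sigma_{ZB}
\]
is zero. Independencies between sets of nodes reduce to these ones by decomposition and composition.

Two distinct nodes $u$ and $v$ are adjacent in the concentration graph of $p$ when $K_{uv} \neq 0$, and in the covariance graph of $p$ when $\Sigma_{uv} \neq 0$. Let $G$ and $H$ be simple graphs over $V$. We say that $p$ is Markovian with respect to $(G,H)$ if its concentration graph is a subgraph of $G$ and its covariance graph is a subgraph of $H$. We say that $(G,H)$ \emph{entails} $A \ci B | Z$ if this independence holds in every such $p$, whatever its dimensions.

We call $G$ an \emph{expansion} of a graph $\Gamma$ if $V$ is partitioned into non-empty classes, one for each node of $\Gamma$, so that two distinct nodes are adjacent in $G$ exactly when their classes are equal or adjacent in $\Gamma$. Thus, $\Gamma$ is the block pattern that $G$ imposes on $K$. Every graph is an expansion of itself.

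\begin{definition}
The \emph{reading problem} for a graph $\Gamma$ is the following. Given an expansion $G$ of $\Gamma$ with its classes, any graph $H$ over the same nodes, and $A$, $B$ and $Z$, decide whether $(G,H)$ entails $A \ci B | Z$. The \emph{scalar reading problem} is the same, except that only scalar distributions are considered.
\end{definition}

A graph is decomposable if each of its cycles of length four or more has a chord. We use the following standard facts.

\begin{itemize}
\item[F1:] If $p^*$ is the distribution with covariance matrix $K$, then $A \ci_p B | Z$ if and only if $A \ci_{p^*} B | V \setminus Z \setminus \{A,B\}$. This is the formula for the inverse of a partitioned matrix. Hence, all our results also hold with the roles of $G$ and $H$ exchanged.

\item[F2:] If some scalar variables have a tridiagonal covariance matrix, then the first and the last are dependent given the others if and only if all the entries next to the diagonal are non-zero. Indeed, the corner cofactor is their product up to sign.

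\item[F3:] The nodes of a decomposable graph can be ordered so that the following holds. The concentration graph of $p$ is a subgraph of it if and only if every node is independent of its earlier non-neighbors given its earlier neighbors \citep{Lauritzen1996}.

\item[F4:] The existential theory of the reals is decidable in polynomial space \citep{Canny1988}. The problems that reduce to it in polynomial time form the class $\exists\mathbb{R}$, which contains NP. Their complements form the class $\forall\mathbb{R}$.
\end{itemize}

The next lemma lets us concentrate on the smallest patterns.

\begin{lemma}\label{lem:reduction}
Let $\Gamma'$ result from $\Gamma$ by (i) adding a node with any edges to the old nodes, or (ii) subdividing an edge. Then, the reading problem for $\Gamma$ reduces in polynomial time to that for $\Gamma'$. In case (i), the same holds for the scalar reading problem.
\end{lemma}

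\begin{proof}
Add a node $W$ that forms the new class, and let $G'$ be the resulting expansion of $\Gamma'$. We define $H'$ so that the distributions that are Markovian with respect to $(G,H)$ are exactly the marginals over $V$ of those that are Markovian with respect to $(G',H')$. In case (i), it suffices to add $W$ to $H$ as an isolated node.

In case (ii), let $W$ be adjacent in $H'$ to every node. Let $V_1$ and $V_2$ be the classes at the ends of the subdivided edge. Marginalizing out $W$ changes the concentration matrix only within $V_1 \cup V_2$, so the marginal is Markovian with respect to $(G,H)$. Conversely, given $K$, let $L$ be the matrix whose column blocks are $I$ at $V_1$, $-K_{V_1V_2}$ at $V_2$, and zero elsewhere. Then,
\[
\begin{pmatrix} K + L\tr L & L\tr \\ L & I \end{pmatrix}
\]
is a concentration matrix over $V \cup \{W\}$ with the zeros required by $G'$, and its marginal over $V$ has concentration matrix $K$.
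\end{proof}

\section{Reading Independencies under Decomposability}\label{sec:decomposable}

In this section, we show that entailment is decidable if one of the graphs is decomposable. The reason is that every counterexample contains one of bounded dimension.

\begin{lemma}\label{lem:bound}
Let $G$ be an expansion of a decomposable graph, with classes $V_1, \ldots, V_k$. If $(G,H)$ does not entail $A \ci B | Z$, then there is a counterexample with $\sum_v d_v < \prod_i (1+|V_i|)$.
\end{lemma}

\begin{proof}
Let $p$ be any counterexample. Let $U_v$ be the space of linear functions of $X_v$, with covariance as inner product. The sum of these spaces is direct because $p$ is regular, so each of its elements has one component in every $U_v$.

Order the classes as in F3. For $v \in V_i$ and $\xi \in U_v$, let $\pi(\xi)$ be the orthogonal projection of $\xi$ on the sum of the spaces of the nodes in $V_1, \ldots, V_{i-1}$. By F3, $\pi(\xi)$ has non-zero components only at nodes adjacent to $v$ in $G$.

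Since $A \nci_p B | Z$, there is some $\xi_B \in U_B$ whose projection on $U_A + \sum_{v \in Z} U_v$ is of the form $\xi_A + \sum_{v \in Z} \xi_v$ with $\xi_v \in U_v$ and $0 \neq \xi_A \in U_A$. Choose a line in every $U_v$, containing $\xi_v$ whenever the latter is defined. Now, define subspaces $U'_v \subseteq U_v$ class by class, from $V_k$ down to $V_1$. The space $U'_v$ is spanned by the line chosen and by the components in $U_v$ of all $\pi(\xi)$ with $\xi \in U'_w$ and $w$ in a later class.

Let $N_i$ be one plus the total dimension of the spaces $U'_w$ in the classes after $V_i$. Then, $N_k=1$ and $\dim U'_v \leq N_i$ for $v \in V_i$. Hence, $N_{i-1} \leq (1+|V_i|) N_i$, which gives the bound.

Let $p'$ be the joint distribution of some bases of the spaces $U'_v$. It is regular, and it inherits the zeros required by $H$. For $\xi \in U'_v$, all the components of $\pi(\xi)$ have been kept. So, $\pi(\xi)$ is also the projection of $\xi$ on the earlier spaces $U'_u$, and $p'$ has the zeros required by $G$ by F3. Likewise, the projection of $\xi_B$ on $U'_A + \sum_{v \in Z} U'_v$ still has the component $\xi_A \neq 0$. Thus, $A \nci_{p'} B | Z$.
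\end{proof}

\begin{theorem}\label{the:decidable}
Entailment is decidable in exponential space for the pairs $(G,H)$ in which $G$ or $H$ is decomposable. For every fixed decomposable graph $\Gamma$, the reading problem is decidable in polynomial space.
\end{theorem}

\begin{proof}
By F1, we may assume that $G$ is decomposable. For given dimensions, the existence of a counterexample is an existential sentence over the reals whose size is polynomial in the total dimension. It states that $\Sigma = LL\tr$ and $\Sigma K=I$, that the required blocks vanish, and that some $J$ satisfies $\Sigma_{ZZ}J=I$ and $\Sigma_{AB} \neq \Sigma_{AZ} J \Sigma_{ZB}$. By Lemma \ref{lem:bound}, it suffices to try total dimensions below $2^{|V|}$, or below $(1+|V|)^k$ if $\Gamma$ has $k$ nodes. The result follows from F4.
\end{proof}

\subsection{Discussion}

The proof of Lemma \ref{lem:bound} keeps a witness of the dependence, and then whatever is needed to regress the variables kept on their neighbors. This stops because the regressions can be ordered. On a chordless cycle they cannot, and the process may go around the cycle many times. The next section shows that the dimension needed then has no computable bound.

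\section{Reading Independencies without Decomposability}\label{sec:nondecomposable}

In this section, we prove that the reading problem for the cycle of length four is undecidable. First, we show that it can express certain systems of quadratic matrix equations. Then, we make such a system rewrite a product of matrices in the way a Turing machine rewrites its tape. The conditioning set supplies tapes of every length. The simulation of machines by rewriting goes back to \citet{Post1947}, and its use with a zero and finite countermodels to \citet{GurevichandLewis1984}.

\subsection{Orthogonality Systems}

\begin{definition}
An \emph{orthogonality system} is a finite graph, whose nodes we call letters, together with a set of \emph{active} pairs of letters. Every letter has a parity and a sign, and all four combinations occur. Adjacent letters have different parities. The two letters in an active pair have the same parity and opposite signs.

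A \emph{solution} consists of dimensions $d_u \geq 1$ and of real $d_u \times d_v$ matrices $T_{uv}=T_{vu}\tr$ for the letters $u$ and $v$ of different parities, such that $T_{uv}=0$ if $u$ and $v$ are not adjacent, and
\begin{equation}\label{eq:active}
\sum_v T_{uv} T_{vw} = 0 \quad \text{for every active pair } \{u,w\}.
\end{equation}
\end{definition}

The following lemma is a sparse version of the unitary dilation of \citet{Halmos1950}.

\begin{lemma}\label{lem:dilation}
From an orthogonality system, one can compute a pair $(G,H)$ over a superset of the letters such that $G$ is an expansion of the cycle of length four and the following holds.
\begin{itemize}
\item[(i)] If $p$ is normalized and Markovian with respect to $(G,H)$, then distinct letters of the same parity are uncorrelated, and $T_{uv}=\Sigma_{uv}$ is a solution.
\item[(ii)] For every solution $T$, there are $\eta>0$ and such a $p$ with $\Sigma_{uv}=\eta T_{uv}$ for all the letters $u$ and $v$ of different parities.
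\end{itemize}
\end{lemma}

\begin{proof}
For every set $\{u,w\}$ of one or two letters of the same parity that is not an active pair, add an auxiliary node with the other parity and positive sign. The graph $H$ consists of the edges of the system, the edges from each auxiliary node to its letters $u$ and $w$, and all the edges between auxiliary nodes of different parities. Two nodes are non-adjacent in $G$ exactly when they have the same parity and opposite signs. So, $G$ is an expansion of the cycle of length four.

With the even nodes first, a normalized covariance matrix with the zeros required by $H$ has the form
\[
\Sigma=\begin{pmatrix} I & M \\ M\tr & I \end{pmatrix}.
\]
The diagonal blocks of its inverse are $(I-MM\tr)^{-1}$ and $(I-M\tr M)^{-1}$. Therefore, it satisfies $G$ if and only if $MM\tr$ and $M\tr M$ vanish between nodes of opposite signs. This proves (i), since no auxiliary node is adjacent in $H$ to both letters in an active pair.

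To prove (ii), see $T$ as one matrix whose rows belong to the even letters and whose columns belong to the odd letters. For small $\epsilon>0$, we can write
\[
I-\epsilon^2 TT\tr = FF\tr,
\]
where the columns of $F$ belong to the odd auxiliary nodes and $F$ has the zeros required by $H$. Specifically, the column block for $\{u,w\}$ with $u \neq w$ is $\epsilon I$ at $u$ and $-\epsilon (TT\tr)_{wu}$ at $w$. Together with (\ref{eq:active}), this accounts for all the off-diagonal blocks. What remains of the diagonal block of $u$ is $I-O(\epsilon^2)$, and we use its square root in the column block for $\{u\}$. In the same way, $I-\epsilon^2 T\tr T = E\tr E$, where the rows of $E$ belong to the even auxiliary nodes. Let
\[
M_0=\begin{pmatrix} \epsilon T & F \\ E & D \end{pmatrix}, \qquad D=-\epsilon E (E\tr E)^{-1} T\tr F.
\]
Then, $\epsilon T\tr F + E\tr D=0$. Moreover, $FF\tr T = T E\tr E$ implies that $\epsilon T E\tr + F D\tr=0$. Hence, $M_0M_0\tr$ and $M_0\tr M_0$ equal the identity on the letters, and they vanish between letters and auxiliary nodes. Since all the auxiliary nodes are positive, both products vanish between nodes of opposite signs. It remains to let $M$ be a positive multiple of $M_0$ with norm less than one.
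\end{proof}

\subsection{Encoding of Machines}

We use Turing machines whose head lies between two cells of a tape that is infinite to the right. Every state is right-moving or left-moving. For each symbol $a$, a right-moving state $q$ has at most one instruction $qa \ra a'q'$, and a left-moving state $q$ has at most one instruction $aq \ra q'a'$. The machine starts in a state $q_0$ at the left end of a blank tape, and it halts when no instruction applies. An ordinary Turing machine takes this form if it keeps the scanned symbol in its state. So, halting is undecidable. We call a machine \emph{tidy} if
\begin{itemize}
\item[M1:] $q_0$ is right-moving, and no instruction enters $q_0$ or writes a blank,
\item[M2:] the instructions that enter any given state move in the same direction and write different symbols, and
\item[M3:] the machine halts or reads infinitely many blanks.
\end{itemize}

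\begin{lemma}\label{lem:tidy}
Halting is undecidable for tidy machines.
\end{lemma}

\begin{proof}
We record the history, as \citet{Bennett1973} does. Let $N$ be a machine whose initial state is entered by no instruction. The non-blank symbols of the new machine are the triples made of a symbol of $N$, a record that is empty or an instruction of $N$, and one of the flags plain, marked and last. Using fresh states, the new machine writes three cells that hold the blank of $N$ and are flagged plain, plain and last. Then, it walks back and enters the initial state of $N$. An instruction $\iota$ of $N$ that enters $q$ is carried out on the first component of a plain cell, and it leads to a state $[\iota,1]$. The machine continues as follows.
\begin{itemize}
\item $[\iota,1]$ moves right over a plain cell, marks it, and enters $[\iota,2]$.
\item $[\iota,2]$ moves right over plain cells. On passing the last cell, it makes the cell plain and enters $[\iota,3]$.
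\item $[\iota,3]$ moves right over a blank, writes the blank of $N$ with record $\iota$ and flag last, and enters $[q,4]$.
\item $[q,4]$ moves left over the last cell and enters $[q,5]$.
\item $[q,5]$ moves left over plain cells. On passing the marked cell, it makes the cell plain and enters $q$.
\end{itemize}
Whenever the machine is in a state of $N$, at least three non-blank cells lie to the right of the head. So, every round is completed, and it simulates one instruction of $N$ and reads one blank. Conditions M1 and M2 can be read off from the list.
\end{proof}

We now associate an orthogonality system with a tidy machine. A configuration will be represented by a word, whose positions are numbered from zero. Most letters have a \emph{phase} in $\mathbb{Z}_4$, which is the position they may occupy modulo four and which determines their parity. The \emph{tape letters} are the following.
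\begin{itemize}
\item The \emph{left letters} are $A$, which has phase zero, and one letter for each non-blank symbol and each phase.
\item The \emph{right letters} are another letter for each non-blank symbol and each phase, and four letters without phase. These are the even letters $\alpha$ and $B$, and the odd letters $\beta$ and $\sigma$.
\end{itemize}
The letters $A$ and $B$ are end markers and represent no symbol. The letters $\alpha$, $\beta$ and $\sigma$ represent the blank. We write $\gamma$ for the pair $\{\sigma,\beta\}$ and treat it as one more odd blank letter. To be adjacent to $\gamma$, or to form an active pair with it, means to do so with both $\sigma$ and $\beta$. The coordinates of $\gamma$ are those of $\sigma$ and $\beta$ together.

A \emph{window} is a triple made of a left letter of some phase $i$, a state other than $q_0$, and a right letter. The right letter represents a non-blank symbol and has phase $i+3$, or it is whichever of $\alpha$ and $\gamma$ has the parity of $i+3$. The second option is not allowed if the left letter is $A$. There is one more window, namely $\omega_0=(A,q_0,\beta)$.

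A \emph{right step} leads from a window $\omega=(c,q,a)$ to a window $\omega'=(a',q',b)$ if the machine has the instruction $qa \ra a'q'$, the phase of $a'$ is one more than that of $c$, and $b$ is blank whenever $a$ is. Here, we identify letters with the symbols they represent. A \emph{left step} leads from $\omega=(a,q,c)$ to $\omega'=(b,q',a')$ if the machine has the instruction $aq \ra q'a'$ and the phase of $b$ is one less than that of $a$. All the steps out of a window have the same direction and, by M2, so do all the steps into it. Moreover, determinism and M2 imply that
\begin{equation}\label{eq:unique}
\omega \text{ and } b \text{ determine } \omega', \qquad \omega' \text{ and } c \text{ determine } \omega.
\end{equation}

The remaining letters are the \emph{head letters}. Every window $\omega$ has two letters $l_\omega$ and $r_\omega$. It has a letter $x_\omega$ if some step leaves it, and two letters $y_\omega$ and $z_\omega$ if some step enters it. There is also a letter $x_*$. For a step from $\omega$ to $\omega'$, we write $l$, $r$ and $x$ for the letters of $\omega$, and $l'$, $r'$, $y'$ and $z'$ for those of $\omega'$. We write $l_0$ and $r_0$ for the letters of $\omega_0$.

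\begin{table}[t]
\caption{Rules R1-R6 and S1-S3. Each rule turns the word in the previous row into the word in its own row.}\label{tab:rules}
\centering
\begin{tabular}{rcc|rc}
\hline
 & Right step & Left step & & Start\\
\hline
 & $c\;l\;r\;a\;b$ & $b\;a\;l\;r\;c$ & & $A\;\sigma\;\alpha\;\beta$\\
R1: & $c\;l\;x\;a\;b$ & $b\;a\;x\;r\;c$ & S1: & $A\;x_*\;\alpha\;\beta$\\
R2: & $c\;l\;x\;z'\;b$ & $b\;z'\;x\;r\;c$ & S2: & $A\;x_*\;r_0\;\beta$\\
R3: & $c\;l\;y'\;z'\;b$ & $b\;z'\;y'\;r\;c$ & S3: & $A\;l_0\;r_0\;\beta$\\
R4: & $c\;a'\;y'\;z'\;b$ & $b\;z'\;y'\;a'\;c$ & & \\
R5: & $c\;a'\;l'\;z'\;b$ & $b\;z'\;r'\;a'\;c$ & & \\
R6: & $c\;a'\;l'\;r'\;b$ & $b\;l'\;r'\;a'\;c$ & & \\
\hline
\end{tabular}
\end{table}

Every step is carried out by the rules R1-R6 in Table \ref{tab:rules}, and the computation is started by the rules S1-S3. Rule R6 is present only if the head turns. If $q'$ moves in the direction of the step, then R6 is dropped and $z'$ is identified with $r'$ in a right step and with $l'$ in a left step. The phases of the head letters are given by their positions in the table. Each rule replaces a single letter $v$ by a letter $v'$ between two letters $u$ and $w$, which we write as $u\,[v \ra v']\,w$.

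The system is completed as follows.
\begin{itemize}
\item Two letters are adjacent if they stand side by side in some word of Table \ref{tab:rules}. In addition, $\beta$ is adjacent to $B$.
\item The pair $\{u,w\}$ is active for every rule $u\,[v \ra v']\,w$. So is $\{x_*,\sigma\}$, and so is $\{x,B\}$ for every right step in which $a$ is $\beta$ or $\gamma$.
\item The left letters, the letters $l_\omega$ and $x_*$ are negative. The right letters and the letters $r_\omega$ are positive. In a right step, $x$ is negative and $y'$ and $z'$ are positive. In a left step, these three signs are reversed.
\end{itemize}
Table \ref{tab:rules} shows that every active pair has equal parities and opposite signs, as required.

\subsection{Correctness of the Encoding}

Given matrices $T_{uv}$, we write $[u_0 u_1 \ldots u_m]$ for the product $T_{u_0u_1} \cdots T_{u_{m-1}u_m}$. Note that an inner occurrence of $\gamma$ stands for the sum of the two products with $\sigma$ and $\beta$ in its place. The first lemma checks that (\ref{eq:active}) has no unintended terms.

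\begin{lemma}\label{lem:equations}
For the system above, the equations (\ref{eq:active}) are exactly the following:
\begin{itemize}
\item[E1:] $[u\,v\,w] = -[u\,v'\,w]$ for every rule $u\,[v \ra v']\,w$,
\item[E2:] $[x_*\,\alpha\,\sigma] = -[x_*\,A\,\sigma]$, and
\item[E3:] $[x\,a\,B]=0$ for every right step in which $a$ is $\beta$ or $\gamma$.
\end{itemize}
\end{lemma}

\begin{table}[t]
\caption{Neighbors of the head letters in a right step. Those in a left step are the mirror images, with $l$ and $r$ exchanged.}\label{tab:neighbors}
\centering
\begin{tabular}{lll}
\hline
Letter & To its left & To its right\\
\hline
$l$ & $c$ & $r$, $x$, $y'$\\
$x$ & $l$ & $a$, $z'$\\
$y'$ & $l$, $a'$ & $z'$\\
$z'$ & $x$, $y'$, $l'$ & $b$\\
$l'$, if $q'$ is left-moving & $a'$ & $z'$, $r'$\\
\hline
\end{tabular}
\end{table}

\begin{proof}
We have to find the common neighbors of each active pair. Table \ref{tab:neighbors} lists the neighbors of the head letters, where one has to take the union over all the steps out of $\omega$ in the first two rows, and over all the steps into $\omega'$ in the other rows. Note that each of these head letters is adjacent to a single tape letter, counting $\gamma$ as one. Note also that the only edge between a left and a right letter joins $A$ and $\sigma$. In particular, the two tape letters in a window are never adjacent. We consider a right step, since the argument for a left step is its mirror image.

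\begin{description}
\item[R1] The pair is $\{l,a\}$. Among the neighbors of $l$, only $r$ and $x$ are adjacent to $a$.
\item[R2] The pair is $\{x,b\}$. Among the neighbors of $x$, the letter $l$ is not adjacent to $b$, and only one $z$-letter is by (\ref{eq:unique}). This leaves $a$ and $z'$.
\item[R3] The pair is $\{l,z'\}$. Their lists share only $x$ and $y'$.
\item[R4] The pair is $\{c,y'\}$. Among the neighbors of $y'$, the letter $z'$ is not adjacent to $c$, and only one $l$-letter is by (\ref{eq:unique}). This leaves $l$ and $a'$.
\item[R5] The pair is $\{a',z'\}$. Among the neighbors of $z'$, only $y'$ and $l'$ are adjacent to $a'$.
\item[R6] The pair is $\{l',b\}$. Among the neighbors of $l'$, only $z'$ and $r'$ are adjacent to $b$.
\end{description}

The only neighbors of $A$ that are adjacent to a right letter are $\sigma$ and $x_*$, which settles S1. The neighbors of $x_*$ are $A$, $\alpha$ and $r_0$, and those of $r_0$ are $x_*$, $l_0$ and $\beta$. This settles S2, S3 and the pair $\{x_*,\sigma\}$. Finally, the only neighbor of $B$ is $\beta$.
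\end{proof}

Hereinafter, $(G,H)$ is the pair that Lemma \ref{lem:dilation} computes from this system, and $Z=\{\sigma,\alpha,\beta\}$.

\begin{lemma}\label{lem:nonhalting}
If the machine does not halt, then $(G,H)$ entails $A \ci B | Z$.
\end{lemma}

\begin{proof}
Let $p$ be normalized and Markovian with respect to $(G,H)$, and let $T$ be the solution given by Lemma \ref{lem:dilation}(i). The letters $A$, $B$ and $\alpha$ are uncorrelated because they are even, and $\Sigma_{\gamma\gamma}=I$. Moreover, $T_{\gamma\alpha}$ has norm less than one because $\Sigma_{ZZ}$ is positive definite. Therefore,
\[
-\Sigma_{AB|Z} = T_{A\gamma}(I-T_{\gamma\alpha}T_{\alpha\gamma})^{-1}T_{\gamma B} = \sum_{k \geq 0} W_k, \qquad W_k=[A\,\sigma\,(\alpha\gamma)^k\,B],
\]
where we have used that $A$ is not adjacent to $\beta$. We prove that $W_k=0$ by induction on $k$. This holds for $k=0$, because $\sigma$ is not adjacent to $B$. For $k \geq 1$, apply S1 and split the first $\gamma$ into $\sigma$ and $\beta$. Then, apply E2 to the first term, and S2 and S3 to the second. This gives
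\[
W_k = [A\,x_*\,A]\,W_{k-1} - [A\,l_0\,r_0\,\beta\,(\alpha\gamma)^{k-1}\,B].
\]

The first term vanishes by the induction hypothesis. The word in the second term represents the initial configuration on a tape of $2k-1$ cells. In general, a configuration is represented by $A$, the left letters for the cells to the left of the head, $l_\omega r_\omega$, the right letters for the other cells, and $B$. Here, $\omega$ consists of the state and the two letters around $l_\omega r_\omega$. It is a window, since the first cell is blank and the state is $q_0$ only at the start.

As long as the machine does not read the last of the $2k-1$ cells, its next instruction corresponds to a step. The rules of this step produce the word for the next configuration, and they change at most the sign of the product by E1. By M3, the machine eventually reads the last cell, which is still represented by $a=\beta$ or $a=\gamma$. At that moment, R1 produces a word that ends in $x\,a\,B$. Its product is zero by E3.
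\end{proof}

\begin{lemma}\label{lem:halting}
If the machine halts, then $(G,H)$ does not entail $A \ci B | Z$.
\end{lemma}

\begin{proof}
We build a solution from the computation. Take the word $A\,\sigma\,\alpha\,\beta\,(\alpha\gamma)^k\,B$, where $k$ is so large that the machine does not reach the last two cells. Apply S1-S3, and then the rules of all the steps of the computation. Let $n$ exceed the number of rule applications. A \emph{token} is an occurrence of a letter in this process, from the moment it appears until it is replaced. Two tokens \emph{meet} if they stand side by side at some moment. By M1, no blank token is ever written, and the blank tokens always form a segment that ends at $B$.

Let $d_\sigma=d_B=1$ and $d_\alpha=d_\beta=n$. Let the matrices among these four letters be the 0-1 adjacency matrices of the following path through their coordinates:
\[
\sigma - \alpha_1 - \beta_1 - \alpha_2 - \ldots - \alpha_n - \beta_n - B.
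\]
A blank token owns all the coordinates of its letter. Every other letter gets one coordinate for each of its tokens, or a single unused coordinate if it has none.

If a token $s$ meets a token $t$ on its right, then let $T(s,t)$ denote the block of $T$ given by their coordinates. It is already defined if $s$ is blank. Let $T(A,\sigma)=1$. Whenever a token $t$ between the tokens $s$ and $s'$ is replaced by $t'$, let
\begin{equation}\label{eq:weights}
T(s,t')=1, \qquad T(t',s')=-T(s,t)\,T(t,s').
\end{equation}
Note that $s$ and $t'$ are not blank here. Complete $T$ by symmetry, and let all the other entries be zero. No entry gets two values. To see it, note that a non-blank token meets at most one blank token and is to its left, and that the phases of two non-blank letters determine which of them stands to the left.

We now check the equations in Lemma \ref{lem:equations}. The row $T_{x_*\alpha}$ is $-1$ at $\alpha_1$ and zero elsewhere. So, $[x_*\,\alpha\,\sigma]=-1$ and $[x_*\,A\,\sigma]=1$, which gives E2. A row vector defined by (\ref{eq:weights}) in the $j$-th rule application, for a blank $s'$, is supported within distance $j$ of $\sigma$ in the path above. So, it vanishes at $\beta_n$, which gives E3.

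To prove E1, fix a rule $u\,[v \ra v']\,w$. Call three tokens $s,t,s'$ a \emph{chain} if $t$ meets $s$ on its left and $s'$ on its right, and their letters are $u$, one of $v$ and $v'$, and $w$. Then, $[u\,v\,w]+[u\,v'\,w]$ is the sum of the blocks $T(s,t)\,T(t,s')$ over all the chains. Each application of the rule yields two chains, which cancel by (\ref{eq:weights}). No chain arises from two applications, because a token is written at most once and replaced at most once. So, it suffices to show that every chain arises from some application. This is clear for S1-S3, since $A$, $x_*$, $l_0$ and $r_0$ have one token each. For a rule of a right step, consider the following cases. Left steps are symmetric.

\begin{description}
\item[Case 1] The letter of $t$ is a head letter. Such a letter determines the number of the rule that writes it, and the number of the rule that replaces it. The only head tokens that are never replaced belong to the final window, and no rule replaces their letters because no step leaves that window. Hence, $t$ is replaced (if its letter is $v$) or written (if it is $v'$) by a rule with the same number as the fixed one. The tokens that $t$ meets are those listed in Table \ref{tab:neighbors} or its mirror image, one for each entry, or $x_*$, $l_0$ and $\beta$ in the case of $r_0$. On each side, their letters are of different kinds. Therefore, $s$ and $s'$ are the two tokens around $t$ in that application.

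\item[Case 2] The letter of $t$ is a tape letter. Then, the rule is R2 or R4. In R2, $s$ is a token of $x$. The only tape token that $s$ meets is the one replaced by R2 in the same step, so this is $t$. A token of a right letter meets only one token on its right, because the latter cannot be replaced first. So, $s'$ is the token to the right of $t$ in that application. In R4, $s'$ is a token of $y'$, and the only tape token that it meets is the one written by R4 in the same step. A token of a left letter meets only one token on its left, and we conclude in the same way.
\end{description}

Thus, $T$ is a solution. In the distribution $p$ given by Lemma \ref{lem:dilation}(ii), the scalar variables $A, \sigma, \alpha_1, \beta_1, \ldots, \alpha_n, \beta_n, B$ have a tridiagonal covariance matrix with $\eta$ next to the diagonal. Then, $A \nci_p B | Z$ by F2.
\end{proof}

\begin{theorem}\label{the:main}
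The reading problem for a graph $\Gamma$ is decidable if and only if $\Gamma$ is decomposable. If $\Gamma$ is not decomposable, then the instances in which entailment holds are not recursively enumerable, even if $|Z|=3$.
\end{theorem}

\begin{proof}
The if part is Theorem \ref{the:decidable}. By Lemmas \ref{lem:tidy}, \ref{lem:nonhalting} and \ref{lem:halting}, non-halting reduces to entailment when $\Gamma$ is the cycle of length four. Any graph that is not decomposable has a chordless cycle of length four or more. So, it can be obtained from the cycle of length four by subdividing edges and then adding nodes, and Lemma \ref{lem:reduction} applies.
\end{proof}

We call $G$ and $H$ \emph{compatible} if they are exactly the concentration graph and the covariance graph of some distribution. That is, some positive definite block matrix has the pattern $H$ while its inverse has the pattern $G$.

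\begin{corollary}\label{cor:compatible}
It is undecidable whether a pair of graphs entails a marginal independence, and it is undecidable whether two graphs are compatible. Both problems are decidable if one of the graphs is decomposable.
\end{corollary}

\begin{proof}
In the pair $(G,H)$ built from a machine, the set $Z \cup \{B\}$ is complete in $G$ because all its letters are positive. Add a node $C$ that is adjacent in $G$ to this set only, and that is adjacent in $H$ to all the nodes outside $Z$. Let $p$ be Markovian with respect to the new pair. Marginalizing out $C$ gives a distribution that is Markovian with respect to the old pair. Moreover, $X_C$ is a linear function of $X_B$ and $X_Z$ plus noise that is independent of all the old nodes. Since $\Sigma_{CZ}=0$, this function is of the form $L(X_B-\Sigma_{BZ}\Sigma_{ZZ}^{-1}X_Z)$. Hence, $\Sigma_{CA}=L\Sigma_{BA|Z}$. Conversely, every distribution for the old pair can be extended in this way with $L=I$. Thus, the new pair entails $A \ci C$ if and only if the machine does not halt.

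The new pair does not entail $A \ci C$ if and only if it has a compatible pair of subgraphs whose second graph contains the edge between $A$ and $C$. As there are finitely many subgraphs, compatibility is undecidable too.

Finally, $G$ and $H$ are compatible if and only if $(G,H)$ entails neither $u \ci v$ for an edge of $H$, nor $u \ci v | V \setminus \{u,v\}$ for an edge of $G$. For the if part, take independent counterexamples, one for each edge, and concatenate their vectors at every node. The last claim now follows from Theorem \ref{the:decidable}.
\end{proof}

\subsection{Discussion}

In this section, we have shown that a covariance graph cannot be combined effectively with just two statements $V_1 \ci V_3 | V_2 \cup V_4$ and $V_2 \ci V_4 | V_1 \cup V_3$. A single statement of this kind is harmless, by Theorem \ref{the:decidable}. Theorem \ref{the:main} rules out any sound and complete criterion that can be checked by an algorithm, as well as any sound and complete recursively enumerable set of inference rules. It also rules out any computable translation of pairs into a family of graphs with a decidable separation criterion, if the translation is to preserve the independencies entailed. In particular, this applies to extensions of MCCGs with multiple edges or new types of edges.

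As to the question of \citet{Penna2013}, a pair can be more informative than every MCCG already for four scalar variables.

\begin{example}
Let $S$ be the adjacency matrix of the cycle $1-2-3-4-1$ with the sign of one edge reversed, so that $S^2=2I$. Let $\Sigma=I+S/2$. Then, $K=2I-S$, and the cycle is both the covariance graph and the concentration graph. Hence, the pair entails $1 \ci 3$ and $1 \ci 3 | \{2,4\}$. Two consecutive nodes of the cycle are dependent given any set. Since every missing edge in a MCCG yields a separation \citep[Theorem 3]{Penna2013}, a MCCG whose separations all hold must contain the path $1,2,3$. This path is open given $\{2,4\}$ if $2$ is a triplex node in it, and open given the empty set otherwise. So, the MCCG misses one of the two independencies.
\end{example}

\section{Reading Independencies for Scalar Nodes}\label{sec:scalar}

In this section, we classify the scalar reading problem. It is always decidable by F4, so the question is when it is tractable. We use that it is $\exists\mathbb{R}$-complete to decide whether a matroid of rank three, given by its bases, is representable over the reals \citep{Kimetal.2024}. This result has its origin in the universality theorem of \citet{Mnev1988}.

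\begin{theorem}\label{the:scalar}
The scalar reading problem for a graph $\Gamma$ is solvable in polynomial time if $\Gamma$ is a disjoint union of complete graphs. Otherwise, it is $\forall\mathbb{R}$-complete.
\end{theorem}

\begin{proof}
In the first case, $G$ says that $K$ is block diagonal or, equivalently, that $\Sigma$ is. So, the pair amounts to the covariance graph made of the common edges of $G$ and $H$. If no path between $A$ and $B$ in this graph has all its inner nodes in $Z$, then $A \ci B | Z$ is entailed. Otherwise, put a small covariance on each edge of such a path and none elsewhere. This is a counterexample by F2.

The problem is always in $\forall\mathbb{R}$, by the sentence in the proof of Theorem \ref{the:decidable}. If $\Gamma$ is not a disjoint union of complete graphs, then it has an induced path with three nodes. By Lemma \ref{lem:reduction}, it suffices to prove hardness for this path.

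Take a matroid of rank three, which we may assume to be simple. Call its elements points and its flats of rank two lines. It is representable if and only if there are vectors $f_P, f_L \in \mathbb{R}^3$ for the points $P$ and the lines $L$ such that
\begin{equation}\label{eq:incidence}
\langle f_P, f_L \rangle = 0 \quad \text{if and only if} \quad P \in L.
\end{equation}
Indeed, a representation gives (\ref{eq:incidence}) by taking normal vectors. Conversely, (\ref{eq:incidence}) makes three points on a line dependent. It also makes a basis independent, since its inner products with the three lines it spans form an invertible diagonal matrix.

We build a graph $H$ whose edges join even and odd nodes. The even nodes have signs, and some pairs of them are called active.
\begin{enumerate}
\item The points are positive even nodes, and the lines are negative even nodes. All of them are adjacent to three odd nodes $h_1$, $h_2$ and $h_3$. Every pair $\{P,L\}$ is active.
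\item For every $P \notin L$, add a negative even node $P'$, a positive even node $L'$, and an odd node $o$ adjacent to $P$, $L$, $P'$ and $L'$. The pairs $\{P,P'\}$ and $\{L,L'\}$ are active.
\item List the even nodes. Insert one or two new even nodes between every two consecutive ones, so that the signs alternate. Every two consecutive nodes in the new list form an active pair, and they get a new odd node adjacent to them alone. This creates an induced path. Let $A$ and $B$ be its ends, and $Z$ its inner nodes.
\item Make $h_1$ adjacent to all the even nodes.
\item Give every pair of opposite signs that is not active a new odd node adjacent to that pair alone.
\end{enumerate}
Let $G$ have all the edges except those between even nodes of opposite signs. It is an expansion of the path with three nodes. Let $M$ be the block of covariances between the even and the odd nodes in a normalized distribution with the zeros required by $H$. As in Lemma \ref{lem:dilation}, $G$ requires exactly that the rows of $M$ with opposite signs be orthogonal.

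Assume that this holds and $A \nci_p B | Z$. By F2, $M$ is non-zero on all the edges of the path. Two consecutive nodes in the list have two common neighbors, namely $h_1$ and the node between them in the path. So, orthogonality implies that $M_{uh_1} \neq 0$ for every even node $u$. The common neighbors of $P$ and $P'$ are $h_1$ and $o$, and hence $M_{Po} \neq 0$. Likewise, $M_{Lo} \neq 0$. Let $f_P$ and $f_L$ consist of the entries of $M$ in the columns $h_1$, $h_2$ and $h_3$. Then, $\langle f_P, f_L \rangle$ is zero if $P \in L$, and it is $-M_{Po}M_{Lo} \neq 0$ otherwise. This is (\ref{eq:incidence}).

Conversely, assume (\ref{eq:incidence}). After a generic rotation, the first coordinates of all the vectors are non-zero. Use the vectors in the columns $h_1$, $h_2$ and $h_3$, and let $M_{uh_1}=1$ for the other even nodes. Let $M_{Po}=1$ and $M_{Lo}=-\langle f_P, f_L \rangle$. Then, choose $M_{P'o}$ and $M_{L'o}$ to make the active pairs in item (2) orthogonal. The remaining pairs can be made orthogonal through their own odd nodes from items (3) and (5), and the entries that this requires in item (3) are non-zero. Scaling $M$ to norm less than one gives a counterexample by F2.
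\end{proof}

\subsection{Discussion}

Theorem \ref{the:scalar} shows that, unless $\mathrm{P}=\exists\mathbb{R}$ and hence $\mathrm{P}=\mathrm{NP}$, a pattern admits an efficient, sound and complete criterion for scalar nodes only when the pair collapses to a single covariance graph.

Two limitations of our results should be noted. First, Theorems \ref{the:main} and \ref{the:scalar} classify the pattern of one matrix when that of the other is arbitrary. They leave room for tractable families in which the two graphs are restricted together, or in which the degrees are bounded. Second, our proofs are specific to Gaussian distributions. We also leave open the exact complexity of the decomposable case for vector nodes, and whether the bound in Lemma \ref{lem:bound} can be made polynomial in $|V|$.

\end{document}
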